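\documentclass[3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ve}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of the Finite-Sample Bound for\\ Distributionally Robust Bootstrap Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When an estimation layer feeds an optimization layer, the safety of a decision depends on how much uncertainty is passed between them. Summers and Kamgarpour pass a Wasserstein ball around bootstrap least squares estimates, and give a radius for which the ball contains the true distribution of the estimator with high probability. We give a short proof of their bound, with explicit constants, for all sample sizes and confidence levels. It transports both distributions to the true parameter and then needs only a Chernoff bound and McDiarmid's inequality. No result on Wasserstein convergence of empirical measures is used. The original statement lists only the tail exponent and the dimension as arguments of its constants. We show that the noise scale must also enter, as must the sample size when there are very few resamples.
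\end{abstract}

\end{frontmatter}

\section{Introduction}
A data-driven control system commonly estimates a parameter in one layer and optimizes a decision in the next. If the second layer treats the estimate as exact, it may violate the true constraints. Distributionally robust optimization guards against this by enforcing the constraints over a set of distributions, such as a Wasserstein ball \cite{EK}. For linear regression, Summers and Kamgarpour \cite{SK} center the ball at the empirical distribution of $k$ bootstrap estimates. Their main theorem gives a radius at which the ball captures the distribution of the least squares estimator with probability at least $1-\delta$.

Wasserstein analysis of the bootstrap goes back to Bickel and Freedman \cite{BF,Freedman}, and has been extended to high-dimensional regression \cite{Lopes}. The argument in \cite{SK}, the only one we know for this radius, follows that tradition. It introduces the exact bootstrap distribution and the empirical distribution of the unobserved errors, transfers a distance between estimators to a distance between residuals, and bounds three separate transport costs. This takes Freedman's comparison of true and fitted residuals, two applications of the Fournier--Guillin theorem \cite{FG}, and convex concentration for unbounded variables.\footnote{The last is taken from \cite[Proposition 1.2]{Sambale}, which is stated for tail exponents $\alpha\le2$, whereas \cite{SK} assumes $\alpha>2$. Our proof does not need it.}

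We observe that none of these comparisons is needed. The radius is large enough to pay for moving \emph{both} distributions to the true parameter. The cost of doing so is an average of norms, which is easy to bound once the largest residual is known.

The paper makes three contributions.
\begin{enumerate}
\item We prove the bound of \cite[Theorem 1]{SK}, with the same hypotheses and the same formula for the radius, and with explicit constants. The only concentration result we quote is McDiarmid's inequality.
\item The proof shows that two of the three terms in the radius can be deleted as soon as $k\ge\ln(3/\delta)$.
\item We correct the dependence of the constants. They are described in \cite{SK} as depending on the tail exponent and the dimension. If they depend on nothing else, the statement is false, as two examples show.
\end{enumerate}

Section 2 recalls the model and Section 3 states the bounds. Section 4 records the safety guarantee, Section 5 gives the examples, and Section 6 concludes. The proof of the main theorem is in the Appendix.

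\section{The Regression Model and Its Ambiguity Set}
We keep the notation of \cite{SK}. Unmarked norms are Euclidean for vectors and spectral for matrices.

\subsection{Least Squares Estimation}
The data are $y_n=X_n\beta+\ve_n$, where $X_n\in\R^{n\times p}$ is a fixed matrix of rank $p$ and $\beta\in\R^p$ is unknown.

\begin{assume}\label{assm}
The components $\ve_{nj}$ of $\ve_n$ are iid with distribution $F$, mean zero and variance $\sigma^2$. For some $\alpha>2$,
\[
\kappa:=\|\ve_{n1}\|_{\Psi_\alpha}=\inf\{t>0\mid \E\exp(|\ve_{n1}/t|^\alpha)<2\}<\infty .
\]
\end{assume}

We take $\sigma>0$, since otherwise every estimate below equals $\beta$. Monotone convergence gives $\E\exp(|\ve_{n1}/\kappa|^\alpha)\le2$. Put
\[
A=(X_n^TX_n)^{-1}X_n^T,\qquad \Pi=X_nA,\qquad L=\|A\|,\qquad
\bar L=\tfrac1{\sqrt n}\big\|(\tfrac1n\one\one^T+\Pi)^{1/2}\big\|.
\]
The least squares estimator is $\hat\beta_n=Ay_n=\beta+A\ve_n$, and $\Phi(F)$ is its distribution.

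\subsection{Resampling the Residuals}
The vector of centered fitted residuals is
\begin{equation}\label{eq:r}
r=(I-\tfrac1n\one\one^T)(I-\Pi)\ve_n ,
\end{equation}
and $\hat F_n$ is the empirical distribution of its entries. Given the data, draw vectors $\ve_n^{*1},\dots,\ve_n^{*k}\in\R^n$ whose $nk$ entries are iid from $\hat F_n$. The bootstrap estimates are
\begin{equation}\label{eq:boot}
\hat\beta_n^{*i}=A(X_n\hat\beta_n+\ve_n^{*i})=\beta+A\ve_n+A\ve_n^{*i},\qquad i=1,\dots,k,
\end{equation}
and $\Phi_k^*(\hat F_n)$ is their empirical distribution. Unless conditioned, probabilities are over both the data and the resampling.

\subsection{The Ambiguity Set}
The Wasserstein distance $d_1(\mu,\nu)$ is the infimum of $\E\|\xi_1-\xi_2\|$ over couplings with $\xi_1\sim\mu$ and $\xi_2\sim\nu$. The ambiguity set $\mathcal P$ is the closed $d_1$-ball of radius $\eps$ about $\Phi_k^*(\hat F_n)$. Whether it contains $\Phi(F)$ is decided by
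\[
W:=d_1\big(\Phi(F),\Phi_k^*(\hat F_n)\big).
\]

\section{Finite-Sample Bounds for the Wasserstein Radius}
The radius in \cite[Theorem 1]{SK} is $\eps_1+\eps_2+\eps_3$, where
\begin{align*}
\eps_1&=\begin{cases}
\Big(\frac{\ln(3c_1/\delta)}{c_2k}\Big)^{1/\max(p,2)}&\text{if }k\ge\frac{\ln(3c_1/\delta)}{c_2},\\[4pt]
\Big(\frac{\ln(3c_1/\delta)}{c_2k}\Big)^{1/\alpha}&\text{otherwise},
\end{cases}\\[4pt]
\eps_2&=\sqrt nL\left(\frac{\bar L\kappa\ln(6/\delta)}{c}\right)^{1/\alpha}+\sqrt nL\sigma\sqrt{\frac{p+1}{n}},\\[4pt]
\eps_3&=\sqrt nL\begin{cases}
\frac{\ln(3c_3/\delta)}{c_4n}&\text{if }n\ge\frac{\ln(3c_3/\delta)}{c_4},\\[4pt]
\Big(\frac{\ln(3c_3/\delta)}{c_3n}\Big)^{2/\alpha}&\text{otherwise}.
\end{cases}
\end{align*}

\begin{thm}[The Summers--Kamgarpour Bound with Explicit Constants]\label{thm:main}
Let Assumption \ref{assm} hold, and set
\[
c_1=c_3=c_4=1,\qquad c^{-1}=2(12\sqrt p)^\alpha\kappa^{\alpha-1},\qquad
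c_2^{-1}=\big[1+\sqrt nL(1+3np\kappa^2)\big]^{\alpha}.
\]
For all $n,k,p$, all $\delta\in(0,1)$ and all $\eps\ge\eps_1+\eps_2+\eps_3$,
\begin{equation}\label{eq:main}
P\big(d_1(\Phi(F),\Phi_k^*(\hat F_n))\ge\eps\big)\le\delta .
\end{equation}
If $k\ge\ln(3/\delta)$, then \eqref{eq:main} already holds for $\eps=\eps_2$. In particular, one may then take $c_2=1$.
\end{thm}

The proof is in the Appendix. It compares the radius with the following bound.

\begin{prop}[Direct Bound]\label{prop:direct}
Let Assumption \ref{assm} hold, let $\delta\in(0,1)$ and $\theta\in[2,\alpha]$, and put $u=\ln(3/\delta)$ and $w=\ln(6n/\delta)$. With probability at least $1-\delta$,
\[
W\le\sqrt p\,L\sigma+3(2+m)\sqrt{np}\,L\kappa\Big(\frac wn\Big)^{1/\theta},
\qquad\text{where } m=\min\big\{\sqrt{2u/k},\sqrt n\big\}.
\]
\end{prop}

\textbf{Remark 1 (the constants):} For $k\ge\ln(3/\delta)$ the only nontrivial constant is $c$, which depends on $\alpha$, $p$ and an upper bound for $\kappa$. The same is true for $k\ge\ln(3/\delta)/T$ with any fixed $T$, on replacing $12$ by $3(2+\sqrt{2T})$. Section \ref{sec:ex} shows that dependence on the noise scale is unavoidable, and that dependence on $n$ is unavoidable if all $k$ and $\delta$ are to be covered. Both are implicit in the argument of \cite{SK}: the constants of \cite[Theorem 2]{FG} depend on an exponential moment of the sampled distribution, which there is the bootstrap distribution itself.

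\textbf{Remark 2 (the exponents):} The proof does not rely on the particular exponents printed in \cite{SK}. Inverting the tail bounds cited there would place $\bar L\kappa$ outside the root in $\eps_2$. It would also replace $\eps_3$ by $\sqrt nL\,g(\ln(3c_3/\delta)/(c_4n))$, where $g(x)=x^{1/4}$ for $x\le1$ and $g(x)=x^{1/\alpha}$ for $x>1$. Proposition \ref{prop:direct} gives this version too. With $x=u/n\ge1/n$, we have $w/n=x+\ln(2n)/n\le x+\sqrt{2x}$. Choose $\theta=2$ if $x\le1$ and $\theta=\alpha$ otherwise. Then $(w/n)^{1/\theta}\le2g(x)$, so with probability at least $1-\delta$,
\[
W\le\sqrt p\,L\sigma+\sqrt nL\,B\,g(u/n)\qquad\text{for any } B\ge\max\{1,6(2+m)\sqrt p\,\kappa\}.
\]
Since $Bg(x)\le g(B^{\max(4,\alpha)}x)$, it suffices to take $c_3=1$ and $c_4=B^{-\max(4,\alpha)}$. In choosing $B$, use $m\le2$ when $k\ge u$, and $m\le\sqrt n$ in general.

\textbf{Remark 3 (the rate):} Fix $\delta$ and $F$, and suppose $L=O(n^{-1/2})$. With $\theta=2$, Proposition \ref{prop:direct} gives a radius $O(\sqrt{p\ln n/n})$ for every $k\ge1$, with no term of order $k^{-1/p}$. Passing through $\beta$ loses little because the bootstrap estimates are centered at $\hat\beta_n$ and not at $\beta$. Indeed, $W\ge\|\frac1k\sum_i\hat\beta_n^{*i}-\beta\|$, so $\E W\ge\E\|\hat\beta_n-\beta\|$ by Jensen's inequality.

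\section{Finite-Sample Safety Guarantee}
The safety guarantee of \cite{SK} follows from Theorem \ref{thm:main} just as it does there. Let $a_j$ and $b_j$ be affine functions of the parameter, let $\Delta_j$ be risk limits, and let $\rho_\mu$ denote a risk measure evaluated with $\xi\sim\mu$.

\begin{cor}[Safety Guarantee, after \cite{SK}]
Choose the radius of $\mathcal P$ as in Theorem \ref{thm:main}. With probability at least $1-\delta$, every decision $x$ satisfying
\[
\sup_{\mu\in\mathcal P}\rho_\mu\big(a_j(\xi)^Tx-b_j(\xi)\big)\le\Delta_j\quad\text{for all }j
\]
meets the same risk limits under $\Phi(F)$. If the risk measure is the expectation, these read $a_j(\beta)^Tx-b_j(\beta)\le\Delta_j$.
\end{cor}
\begin{proof}
With that probability $\Phi(F)\in\mathcal P$. The mean of $\Phi(F)$ is $\beta$.
\end{proof}

\section{Examples}\label{sec:ex}
Two examples explain the form of the constants. They are not used in the proof of Theorem \ref{thm:main}.

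\begin{prop}[Necessary Dependence of the Constants]
Fix $\alpha>2$ and $p=1$. The bound \eqref{eq:main} cannot hold for all $F,X_n,k,\delta$ if the positive constants $c,c_1,\dots,c_4$ depend only on (a) $\alpha$, $p$, $n$ and $X_n$, or only on (b) $\alpha$, $p$, $F$ and $\sqrt nL$.
\end{prop}
\begin{proof}
Take $X_n=\one$ and $\beta=0$, so that $\sqrt nL=1$ and $\bar L=\sqrt{2/n}$. Let $F$ be symmetric with $P(|\ve_{n1}|>t)=e^{-(t/s)^\alpha}$, so that $\kappa=2^{1/\alpha}s$ and $\sigma\le s$. Each $\hat\beta_n^{*i}$ is the mean of $n$ draws with replacement from the entries of $\ve_n$. Since $\Phi(F)$ has mean zero, $W\ge\frac1k\sum_i\hat\beta_n^{*i}$.

(a) Fix any $n$ and $k$. With probability $\delta_0=(e^{-2^\alpha}/2)^n$, all entries of $\ve_n$ exceed $2s$, and then $W\ge2s$. Fix $\delta<\delta_0$ small enough that all logarithms in the radius are positive. As $s\to\infty$, the radius is at most $\sqrt2\,s+O(s^{1/\alpha})$. This is eventually below $2s$, contradicting \eqref{eq:main}.

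(b) Let $s=1$, $k=\lceil\sqrt n\,\rceil$, $t=(nk\ln n)^{1/\alpha}$ and $\delta=n^{-3nk}$, with $n\to\infty$. The event that $\ve_{n1}\ge t$ and all $nk$ draws select the first entry has probability $\frac12n^{-2nk}>\delta$. On this event $W\ge t$. Each logarithm in the radius is $(3+o(1))t^\alpha$, so the second cases of $\eps_1$ and $\eps_3$ apply, and
\[
\eps_1=O\big(tk^{-1/\alpha}\big),\qquad \eps_2=O\big(tn^{-1/(2\alpha)}\big),\qquad
\eps_3=O\big((k\ln n)^{2/\alpha}\big)=O\Big(t\big(\tfrac{k\ln n}{n}\big)^{1/\alpha}\Big).
\]
All three are $o(t)$, again contradicting \eqref{eq:main}.
\end{proof}

\section{Conclusions}
The finite-sample radius for distributionally robust bootstrap optimization is valid because the estimator and its bootstrap replicates all lie close to the true parameter. Proving this directly removes the need for empirical transport theory and makes the constants explicit. It also shows that $\lceil\ln(3/\delta)\rceil$ resamples are enough to discard two of the three terms in the radius.

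\section*{Appendix}
We prove Proposition \ref{prop:direct} and then Theorem \ref{thm:main}. One result is quoted.

\begin{thm}[McDiarmid's Inequality \cite{McD}]\label{thm:mcd}
Let $Z$ be a function of finitely many independent random variables that changes by at most $b_l$ when only the $l$-th variable is changed. For every $u>0$,
\[
P\Big(Z>\E Z+\big(\tfrac u2\textstyle\sum_lb_l^2\big)^{1/2}\Big)\le e^{-u}.
\]
\end{thm}

Its application to norms of sums is standard \cite[Section 6.1]{BLM}, as is the use of concentration inequalities on the bootstrap conditionally on the data (see \cite{MS}). We also need a tail bound for linear forms. Bounds of this type are known \cite{GK}, \cite[Theorem 3.1]{KC}. We include a proof, adapted from the usual sub-Gaussian argument \cite[Section 2.5]{Vershynin}.

\begin{lem}\label{lem:linear}
Under Assumption \ref{assm}, for $\|a\|\le1$, $\theta\in[2,\alpha]$ and $w>0$,
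\[
P\big(|a^T\ve_n|>3\kappa\sqrt n\,(w/n)^{1/\theta}\big)\le2e^{-w}.
\]
\end{lem}
\begin{proof}
Rescale so that $\kappa=1$. Let $\xi\sim F$ and $q=\theta/(\theta-1)\in(1,2]$. We claim that
\begin{equation}\label{eq:mgf}
\E e^{\lambda\xi}\le e^{2|\lambda|^q}\qquad\text{for all }\lambda\in\R.
\end{equation}
If $|\lambda|\le1$, then $e^{\lambda\xi}\le1+\lambda\xi+\lambda^2(e^{|\xi|}-1-|\xi|)\le1+\lambda\xi+\lambda^2e^{|\xi|^\alpha}$, whose mean is at most $1+2\lambda^2\le e^{2|\lambda|^q}$. If $|\lambda|>1$, then $|\lambda\xi|\le|\lambda|^q$ when $|\xi|\le|\lambda|^{q-1}$, and $|\lambda\xi|\le|\xi|^\theta\le|\xi|^\alpha$ otherwise. Thus $\E e^{\lambda\xi}\le2e^{|\lambda|^q}$, and \eqref{eq:mgf} follows.

By H\"older's inequality, $b=n^{1/\theta-1/2}a$ has $\|b\|_q\le1$. Independence and \eqref{eq:mgf} give $\E e^{\lambda b^T\ve_n}\le e^{2|\lambda|^q}$. Markov's inequality with $\lambda=\pm w^{1/q}$ yields $P(\pm b^T\ve_n>3w^{1/\theta})\le e^{2w-3w}$.
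\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:direct}]
Let $A_1,\dots,A_n$ be the columns of $A$. Each of the $p$ rows of $A$ has norm at most $L$, so $\sum_j\|A_j\|^2\le pL^2$. Hence any vector $\zeta$ with iid centered entries of variance $\tau^2$ satisfies
\begin{equation}\label{eq:var}
\E\|A\zeta\|\le\Big(\tau^2\sum_j\|A_j\|^2\Big)^{1/2}\le\sqrt p\,L\tau .
\end{equation}
Define
\[
Y=\max\big\{\|A\ve_n\|_\infty/L,\ \|r\|_\infty\big\},\qquad Z=\frac1k\sum_{i=1}^k\|A\ve_n^{*i}\|.
\]
Under any coupling, $\|\xi_1-\xi_2\|\le\|\xi_1-\beta\|+\|\xi_2-\beta\|$. Therefore \eqref{eq:boot} and \eqref{eq:var} give
\begin{equation}\label{eq:split}
W\le\E\|A\ve_n\|+\frac1k\sum_{i=1}^k\|\hat\beta_n^{*i}-\beta\|\le\sqrt p\,L\sigma+\sqrt p\,LY+Z .
\end{equation}

\emph{The data.} By \eqref{eq:r}, $r$ is the image of $\ve_n$ under a product of two orthogonal projections. So $Y$ is the maximum of $p+n\le2n$ quantities $|a^T\ve_n|$ with fixed $\|a\|\le1$. By Lemma \ref{lem:linear}, except with probability $4ne^{-w}=2\delta/3$,
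\begin{equation}\label{eq:Y}
Y\le3\kappa\sqrt n\,(w/n)^{1/\theta}.
\end{equation}

\emph{The resampling.} Condition on $\ve_n$. The $nk$ resampled entries are iid, centered, and lie in $[-Y,Y]$. By \eqref{eq:var}, the conditional mean of $Z$ is at most $\sqrt p\,LY$. Changing entry $j$ of resample $i$ changes $Z$ by at most $2Y\|A_j\|/k$, and the squares of these $nk$ numbers sum to at most $4pL^2Y^2/k$. By Theorem \ref{thm:mcd}, $Z\le\sqrt p\,LY(1+\sqrt{2u/k})$ except with probability $e^{-u}=\delta/3$. Also, $Z\le\sqrt n\,LY$ always. Thus, except with probability $\delta/3$,
\begin{equation}\label{eq:Z}
Z\le\sqrt p\,LY(1+m).
\end{equation}
Substituting \eqref{eq:Z} and \eqref{eq:Y} into \eqref{eq:split} proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $h=(w/n)^{1/\alpha}$ and $R=\sqrt{np}\,L\kappa h$. By Proposition \ref{prop:direct} with $\theta=\alpha$, with probability at least $1-\delta$,
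\begin{equation}\label{eq:W}
W\le\sqrt p\,L\sigma+6R+3mR .
\end{equation}
Since $\Pi$ is positive semidefinite, $\bar L\ge1/\sqrt n$. Also $w=\ln(6/\delta)+\ln n\le2\sqrt n\ln(6/\delta)$. Hence $h^\alpha\le2\bar L\ln(6/\delta)$, and the choice of $c$ gives
\begin{equation}\label{eq:e2}
\eps_2=12\sqrt{np}\,L\kappa\big(2\bar L\ln(6/\delta)\big)^{1/\alpha}+\sqrt{p+1}\,L\sigma>12R+\sqrt p\,L\sigma .
\end{equation}
If $k\ge u$, then $m\le2$, and \eqref{eq:W} implies $W<\eps_2$.

If $k<u$, then the second case of $\eps_1$ applies because $c_2\le1$, and $\eps_1\ge c_2^{-1/\alpha}\ge\sqrt nL(1+3np\kappa^2)$. Since $w=u+\ln(2n)\le u+n$ and $2/\alpha<1$,
\[
h^2\le(1+u/n)^{2/\alpha}\le1+\min\{u/n,(u/n)^{2/\alpha}\}=1+\frac{\eps_3}{\sqrt nL}.
\]
Using $m\le\sqrt n$ and $3xy\le3x^2+y^2$, we obtain
\[
3mR\le\sqrt nL\cdot3(\sqrt{np}\,\kappa)h\le\sqrt nL\,(3np\kappa^2+h^2)\le\eps_1+\eps_3 .
\]
Together with \eqref{eq:e2}, this shows that \eqref{eq:W} implies $W<\eps_1+\eps_2+\eps_3$.
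\end{proof}

\end{document}
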